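# A SHORT PROOF OF THE ADAPTIVE POSTERIOR RATE FOR INFINITE-DIMENSIONAL EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

The Fourier coefficients of a log-density on $[0,1]$ are given independent $N(0,j^{-2q})$ priors, and the exponent $q>1$ is given a discrete prior. Suppose that the true log-density lies in the periodic Sobolev space of order $q_0$, where $q_0$ has positive prior weight and only finitely many smaller exponents are allowed. We give an elementary proof that the posterior contracts in probability at the Hellinger rate $n^{-(2q_0-1)/(4q_0)}$. This contains the adaptation theorem of Scricciolo (2003) and removes one of its hypotheses. The proof rests on one inequality for the Kullback–Leibler divergence, applied twice. It uses no tests, sieves, covering numbers or normal approximations.

*Key words and phrases.* Bayesian adaptation, Gaussian series prior, Kullback–Leibler divergence, log-density estimation, posterior contraction.

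## 1. Introduction

Let $\phi_{2k-1}(x)=\sqrt2\cos(2\pi kx)$ and $\phi_{2k}(x)=\sqrt2\sin(2\pi kx)$, $k\ge1$. These functions are orthonormal on $[0,1]$, integrate to zero and are bounded by $\sqrt2$. Each $\theta\in\ell^1$ defines a continuous, strictly positive density

$$
f_\theta(x)=\exp\Big\{\sum_{j\ge1}\theta_j\phi_j(x)-\psi(\theta)\Big\},\qquad x\in[0,1],
$$

where $\psi(\theta)$ normalizes. The constant basis function is omitted because its coefficient does not affect $f_\theta$. We observe an i.i.d. sample $X^n=(X_1,\dots,X_n)$ from $f_0=f_{\theta_0}$, and $E_0$ denotes expectation under this law. The Hellinger distance and the Kullback–Leibler divergence are

$$
d_H(f_0,f_\theta)=\|\sqrt{f_0}-\sqrt{f_\theta}\|_2,\qquad K(\theta)=\int_0^1 f_0\log\frac{f_0}{f_\theta},
$$

and they satisfy $d_H^2\le K$.

Scricciolo (2003, Theorem 1) mixes Gaussian priors on $\theta$ over a smoothness index $p=1,2,\dots$ and obtains the posterior rate $n^{-p_0/(2p_0+1)}$, where $p_0$ is the unknown index of a sufficiently regular $f_0$. Her argument approximates posterior moments and marginal likelihoods by Gaussian expressions, confines the posterior to a Sobolev ellipsoid, and then invokes an earlier contraction theorem. Our purpose is to prove the result directly.

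The separate treatment of rough and smooth components, which we retain, is that of Belitser and Ghosal (2003) for normal means. Scricciolo (2006) studies finite mixtures of truncated priors. The general theories of van der Vaart and van Zanten (2008) for Gaussian priors, and of Ghosal, Lember and van der Vaart (2008) and Rousseau and Szabó (2017) for hierarchical priors, rest on tests and metric entropy. The last paper includes log-density models with Gaussian priors of random regularity. For a fixed Gaussian prior, Spokoiny and Panov (2019) exploit the linearity of the random part of the log-likelihood, as we do, and Dolera, Favaro and Giordano (2026) replace tests by Laplace approximations and transport estimates.

Our ingredients are classical. Lemma 1 combines the Gibbs, or Donsker–Varadhan, inequality with the chi-square bound on relative entropy; see Barron and Sheu (1991) for related estimates in exponential families. The change of measure in Lemma 2 is standard; see Zhang (2006). Discarding a set because its prior mass is very small is also a familiar device; see Castillo (2008). The simplification comes from the two applications of Lemma 1. One absorbs the sampling noise into $K(\theta)$ for all $\theta$ at once, so that the posterior need not be localized. The other shows that a rough prior rarely makes $K(\theta)$ small.

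## 2. Main results

For $q>1$, let $\pi_q=\bigotimes_{j\ge1}N(0,j^{-2q})$. This measure is carried by $\ell^1$, since $\sum_j j^{-q}<\infty$. The prior is

$$
\Pi=\sum_{q\in Q}\lambda_q\pi_q,
$$

where $Q\subset(1,\infty)$ is countable and the weights $\lambda_q>0$ sum to one.

**Theorem 1.** *Let $q_0\in Q$, and suppose that only finitely many elements of $Q$ are smaller than $q_0$. Assume that*

$$
B=\sum_{j\ge1}j^{2q_0}\theta_{0j}^2<\infty,
$$

*and put $\varepsilon_n=n^{-(2q_0-1)/(4q_0)}$. Then, whenever $M_n\to\infty$,*

$$
\Pi\big(K(\theta)\ge M_n^2\varepsilon_n^2\mid X^n\big)\to0\quad\text{in probability.}\tag{1}
$$

*In particular, if $0<p_0\le q_0-1/2$, then*

$$
\Pi\big(d_H(f_0,f_\theta)\ge M_n n^{-p_0/(2p_0+1)}\mid X^n\big)\to0\quad\text{in probability.}\tag{2}
$$

The theorem of Scricciolo (2003) is (2) with $Q=\{q(p):p=1,2,\dots\}$ and $q_0=q(p_0)$. For a fixed $\beta>1$, her statement has $q(p)=2p+\beta/2$, while her appendix computes with $q(p)=p+\beta/2$. Theorem 1 covers both choices. Her additional summability condition on the moments $E_0\phi_j(X_1)$ is not needed.

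We first fix notation. By the Cauchy–Schwarz inequality $\theta_0\in\ell^1$, so $b=\min f_0>0$. Put

$$
u_j=\theta_j-\theta_{0j},\qquad \xi_j=\phi_j-E_0\phi_j(X_1),\qquad Z_j=\sum_{i=1}^n\xi_j(X_i).
$$

Then $\xi_j^2\le8$ and $E_0Z_j^2\le2n$. We have

$$
\log\frac{f_\theta}{f_0}=\sum_j u_j\xi_j-K(\theta),\tag{3}
$$

because the two sides differ by a constant and have the same mean under $f_0$. Hence the likelihood ratio is

$$
L(\theta)=\prod_{i=1}^n\frac{f_\theta}{f_0}(X_i)=\exp\Big\{\sum_j u_jZ_j-nK(\theta)\Big\}.
$$

Finally, let $k_q=\lceil n^{1/(2q)}\rceil$ and $m=k_{q_0}$. For fixed $q>1$,

$$
k_q=o(\sqrt n),\qquad n\sum_{j>k_q}j^{-2q}\le nk_q^{1-2q}\le k_q.\tag{4}
$$

PROOF OF THEOREM 1. Set $R_q=m^{1-2q}/\log^2n$. Lemmas 2–4 of the Appendix give a constant $C$ such that, for each fixed $q\in(1,q_0]$ and all large $n$,

$$
\int L\,d\pi_{q_0}\ge e^{-Cm},\tag{5}
$$

$$
\sup_{r\ge q}\int e^{nK/2}L\,d\pi_r\le e^{O_P(k_q)},\tag{6}
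$$

$$
\sup_{1<r\le q}\pi_r(K\le R_q)\le(C/\log n)^m.\tag{7}
$$

Consider first a component with $q<q_0$. We have

$$
\int L\,d\pi_q\le\int_{\{K\le R_q\}}L\,d\pi_q+e^{-nR_q/2}\int e^{nK/2}L\,d\pi_q.\tag{8}
$$

Since $E_0L(\theta)=1$, the first term has expectation at most $(C/\log n)^m$, by (7). By (6), the second is at most $\exp\{-nR_q/2+O_P(k_q)\}$. Here $k_q\ge m$ and

$$
\frac{nR_q}{k_q}\asymp\frac{(k_q/m)^{2q-1}}{\log^2n}\to\infty,
$$

because $k_q/m$ grows like a positive power of $n$. Thus both terms in (8) are $o_P(e^{-Am})$ for every constant $A$.

The components with $q\ge q_0$ are handled together by (6) at $q_0$. Using Bayes' formula, (5) and $n\varepsilon_n^2\ge m/2$, we obtain

$$
\Pi\big(K\ge M_n^2\varepsilon_n^2\mid X^n\big)
\le\frac{e^{Cm}}{\lambda_{q_0}}\Big\{\sum_{q\in Q,\ q<q_0}\int L\,d\pi_q+e^{-M_n^2m/4+O_P(m)}\Big\}
=o_P(e^{-m}),\tag{9}
$$

since the sum is finite. This proves (1). Assertion (2) follows from $d_H^2\le K$ and $\varepsilon_n\le n^{-p_0/(2p_0+1)}$. □

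Under the same assumptions, the posterior mean $\hat f_n=\int f_\theta\,\Pi(d\theta\mid X^n)$ inherits the rate. Indeed, $d_H^2(f_0,\cdot)$ is convex and at most $2$, so (9) gives

$$
d_H^2(f_0,\hat f_n)\le M_n^2\varepsilon_n^2+o_P(e^{-m})
$$

for every $M_n\to\infty$. Hence $d_H(f_0,\hat f_n)=O_P(\varepsilon_n)$.

## APPENDIX

The notation and assumptions of Section 2 remain in force.

**Lemma 1.** *If $v_1,\dots,v_k$ are real numbers with $\sqrt2\sum_{j\le k}|v_j|\le b$, then, for every $\theta\in\ell^1$,*

$$
\sum_{j\le k}u_jv_j\le K(\theta)+\frac1b\sum_{j\le k}v_j^2.
$$

PROOF. The function $g=f_0+\sum_{j\le k}v_j\phi_j$ is a probability density. Moreover, $\int g\xi_j$ equals $v_j$ for $j\le k$ and vanishes for $j>k$. Using in turn (3), $\int g\log(g/f_\theta)\ge0$ and $\log x\le x-1$, we get

$$
\sum_{j\le k}u_jv_j-K(\theta)=\int g\log\frac{f_\theta}{f_0}\le\int g\log\frac g{f_0}\le\int\frac{(g-f_0)^2}{f_0}\le\frac1b\sum_{j\le k}v_j^2.\qquad\square
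$$

**Lemma 2.** *For every sample, $\int L\,d\pi_{q_0}\ge\exp\{-(8+q_0)m-B/2\}$.*

PROOF. Let $\rho=\bigotimes_jN(\theta_{0j},s_j^2)$, where $s_j=\max(j,m)^{-q_0}$. Relative entropy is additive over independent coordinates, so that of $\rho$ with respect to $\pi_{q_0}$ is

$$
D=\frac B2+\frac12\sum_{j\le m}\Big\{\Big(\frac jm\Big)^{2q_0}-1+2q_0\log\frac mj\Big\}\le\frac B2+q_0\log\frac{m^m}{m!}\le\frac B2+q_0m.
$$

Under $\rho$ the $u_j$ are centred and $\sum_j|u_j|$ is integrable. Jensen's inequality therefore gives

$$
\log\int L\,d\pi_{q_0}\ge\int\log L\,d\rho-D=-n\int K\,d\rho-D.
$$

By (3), $e^{K(\theta)}=E_0\exp\{\sum_ju_j\xi_j(X_1)\}$. Jensen's inequality, Fubini's theorem and (4) now yield

$$
\int K\,d\rho\le\log\int e^K d\rho=\log E_0\exp\Big\{\frac12\sum_js_j^2\xi_j(X_1)^2\Big\}\le4\sum_js_j^2\le\frac{8m}n.\qquad\square
$$

**Lemma 3.** *Fix $q\in(1,q_0]$. There are random variables $W_n=O_P(k_q)$ such that, with probability tending to one,*

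$$
\int e^{nK/2}L\,d\pi_r\le e^{W_n}\quad\text{for all }r\ge q.
$$

PROOF. Write $k=k_q$ and take $v_j=2Z_j/n$. By (4), $E_0\sum_{j\le k}|v_j|\le2k\sqrt{2/n}\to0$. Hence Lemma 1 applies with probability tending to one. After multiplication by $n/2$, it gives

$$
\sum_{j\le k}u_jZ_j-\frac n2K(\theta)\le\frac2{bn}\sum_{j\le k}Z_j^2\quad\text{for all }\theta\in\ell^1.
$$

The remaining factor of $e^{nK/2}L$ can be integrated exactly. For $r\ge q$,

$$
\log\int\exp\Big\{\sum_{j>k}u_jZ_j\Big\}d\pi_r=\sum_{j>k}\Big(\frac12j^{-2r}Z_j^2-\theta_{0j}Z_j\Big)\le\sum_{j>k}j^{-2q}Z_j^2+\frac B2,\tag{10}
$$

where we used $2|\theta_{0j}Z_j|\le j^{2q}\theta_{0j}^2+j^{-2q}Z_j^2$. We may therefore take

$$
W_n=\frac2{bn}\sum_{j\le k}Z_j^2+\sum_{j>k}j^{-2q}Z_j^2+\frac B2.
$$

This variable is nonnegative, and $E_0W_n\le(4/b+2)k+B/2$ by (4). □

**Lemma 4.** *Fix $q>1$. For all large $n$ and all $r\in(1,q]$,*

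$$
\pi_r(K\le R_q)\le\big(e^{1+1/b}/\log n\big)^m.
$$

PROOF. Let $\delta=m^{-q}/\log n$, so that $R_q=m\delta^2$ and $m\delta\to0$. For large $n$, Lemma 1 applies with $v_j=\delta\operatorname{sign}(u_j)$, $j\le m$. It shows that $K(\theta)\le R_q$ implies

$$
\sum_{j\le m}|u_j|/\delta\le(1+1/b)m.
$$

Under $\pi_r$, the variables $u_1,\dots,u_m$ are independent, with densities bounded by $m^q/2$. Since $\int_{\mathbb R}e^{-|t|/\delta}dt=2\delta$, Markov's inequality gives

$$
\pi_r(K\le R_q)\le e^{(1+1/b)m}\prod_{j\le m}\int e^{-|u_j|/\delta}\,d\pi_r\le\big(e^{1+1/b}\,\delta m^q\big)^m.\qquad\square
$$

The proof of Theorem 1 is now complete. We close with two extensions that it does not depend on.

**Remark 1.** Theorem 1 remains true if $B<\infty$ is weakened to $B'=\sum_jj^{2q_0-1}\theta_{0j}^2<\infty$.

To see this, note that $\theta_0$ is still in $\ell^1$. For $k\ge m$, the functions $t_k=\sum_{j>k}\theta_{0j}\xi_j$ are uniformly bounded and centred under $f_0$, and

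$$
E_0t_k(X_1)^2\le\|f_0\|_\infty B'm^{1-2q_0}=O(m/n).
$$

Thus $\sum_{j>k}\theta_{0j}Z_j=O_P(\sqrt m)$, which replaces the use of $B$ in (10) and gives (6).

In Lemma 2, set the means of $\rho$ to zero for $j>m$. Then $D\le(B'/2+q_0)m$, and $\sum_ju_jZ_j$ has $\rho$-integral $O_P(\sqrt m)$. The bound on $\int e^Kd\rho$ acquires the factor $E_0e^{-t_m(X_1)}=1+O(m/n)$. Hence, for a suitable $C$, (5) holds with probability tending to one, which suffices. Lemma 4 is unchanged.

In particular, the choice $q(p)=p+1/2$, $p=1,2,\dots$, gives the rate $n^{-p_0/(2p_0+1)}$ for every log-density in the periodic Sobolev space of integer order $p_0\ge1$.

**Remark 2.** Suppose that $B<\infty$ and that $q_*=p_0+1/2$ satisfies $1<q_*<q_0$, as is the case when $p_0\ge1$ and $\beta>1$. Then (2) holds for any mixing distribution on $[q_-,\infty)$, $q_->1$, that has an atom at $q_0$. In particular, infinitely many rough components are allowed.

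Indeed, by continuity of the exponents of $n$, each $q\in[q_-,q_*]$ admits $1<a<q<a'<q_0$ such that $nR_{a'}/k_a\to\infty$. Split as in (8) at $R_{a'}$, and use (6) at $a$ and (7) at $a'$. The part of the prior with exponent in $(a,a')$ then contributes $o_P(e^{-Am})$ to $\int L\,d\Pi$, for every $A$. Finitely many such intervals cover $[q_-,q_*]$. The exponents in $[q_*,\infty)$ are handled as in (9), using (6) at $q_*$ and $k_{q_*}\ge m$.

## REFERENCES

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

BELITSER, E. and GHOSAL, S. (2003). Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution. *Ann. Statist.* **31** 536–559.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

DOLERA, E., FAVARO, S. and GIORDANO, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

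GHOSAL, S., LEMBER, J. and VAN DER VAART, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2** 63–89.

ROUSSEAU, J. and SZABÓ, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45** 833–865.

SCRICCIOLO, C. (2003). Adaptive posterior rate of convergence for infinite-dimensional exponential families. Working Paper 2003.25, Dipartimento di Scienze Statistiche, Università di Padova.

SCRICCIOLO, C. (2006). Convergence rates for Bayesian density estimation of infinite-dimensional exponential families. *Ann. Statist.* **34** 2897–2920.

SPOKOINY, V. and PANOV, M. (2019). Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.

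ZHANG, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
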